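# Matrix Bounds and a Random Walk Algorithm for the Characteristic Polynomial of a Nonnegative Weakly Irreducible Tensor above Its Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal A$ be a nonnegative weakly irreducible tensor of order $m\ge3$ and dimension $n$, written in semi-symmetric form. Sheng and Ni compute its largest eigenvalue $\rho$ through the $n\times n$ matrix $\mathbf M(\mathbf x)=\mathrm{Diag}(\mathbf x^{[2-m]})\mathcal A\mathbf x^{m-2}$. We ask what this matrix says about the other eigenvalues. Let $\Phi(s)$ be the $(m-1)^{n-1}$-th root of the characteristic polynomial at $s>\rho$. For $\mathbf x>\mathbf 0$, we prove that $\Phi(s)\ge\det(s\mathbf I-\mathbf M(\mathbf x))$ whenever $s>\rho(\mathbf M(\mathbf x))$, and that $\Phi(s)$ is at most the Mahler measure of this determinant. The cases of equality are determined. We also bound the proportion of eigenvalues near $\rho$ in terms of a condition number $\kappa$. A random walk approximates $\Phi(s)$ in polynomial time, given a positive vector certifying an inverse polynomial relative gap between $\rho$ and $s$. If the Perron pair is given, the time is polynomial in $\kappa$ and in the logarithm of the inverse gap. For a connected uniform hypergraph, this yields a fully polynomial randomized approximation scheme for the same root of the product of the nonzero Laplacian eigenvalues.

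**Key words:** *nonnegative tensors, characteristic polynomial, M-matrices, Mahler measure, randomized approximation*

**Mathematics Subject Classification:** *15A69, 15A18, 65F40, 68W20*

## 1 Introduction

Let $m\ge3$, $n\ge2$, $k=m-1$ and $[n]=\{1,\dots,n\}$. We write the entries of a tensor $\mathcal A$ of order $m$ and dimension $n$ as $a_{i\alpha}$, where $i\in[n]$ and $\alpha\in[n]^k$. We call $\alpha$ a *block* and its components *letters*. With $\mathbf z^\alpha=z_{\alpha_1}\cdots z_{\alpha_k}$, put

$$P_i(\mathbf z)=(\mathcal A\mathbf z^{m-1})_i=\sum_\alpha a_{i\alpha}\mathbf z^\alpha .$$

All tensors are taken to be semi-symmetric, meaning that $a_{i\alpha}$ does not depend on the order of the letters. This places no restriction on the forms $P_i$. The nonnegative tensors form the set $\mathbb R_+^{[m,n]}$.

A number $\lambda\in\mathbb C$ is an eigenvalue, with eigenvector $\mathbf z\in\mathbb C^n\setminus\{\mathbf 0\}$, if $P_i(\mathbf z)=\lambda z_i^k$ for all $i$. The eigenvalues are the roots of the characteristic polynomial $\phi(s)$, which is the resultant of the forms $sz_i^k-P_i(\mathbf z)$ [19, 14]. It is monic of degree

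$$N=nK,\qquad\text{where } K=k^{n-1}.$$

The largest modulus of an eigenvalue is $\rho=\rho(\mathcal A)$. For real $\mathcal A$ and $s>\rho$ we define

$$\Phi(s)=\phi(s)^{1/K}.$$

This function grows like $s^n$, as the characteristic polynomial of an $n\times n$ matrix does.

Draw an arc $i\to j$ whenever $j$ is a letter of a block with $a_{i\alpha}\ne0$. The tensor is weakly irreducible if the resulting digraph is strongly connected.

**Theorem 1.1** ([10]). *A weakly irreducible $\mathcal A\in\mathbb R_+^{[m,n]}$ has a positive eigenvector $\mathbf x_*$ for $\rho$, unique up to scaling. For every $\mathbf x>\mathbf 0$ we have $\min_iP_i(\mathbf x)/x_i^k\le\rho\le\max_iP_i(\mathbf x)/x_i^k$.*

Sheng and Ni [21] based an inverse iteration for the Perron pair $(\rho,\mathbf x_*)$ on the matrix

$$\mathbf M(\mathbf x)=\mathrm{Diag}(\mathbf x^{[2-m]})\,\mathcal A\mathbf x^{m-2},\qquad M_{ij}(\mathbf x)=\frac{x_i}{x_j}\sum_{\alpha:\,\alpha_k=j}a_{i\alpha}\frac{\mathbf x^\alpha}{x_i^k}. \tag{1.1}$$

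It is nonnegative and irreducible for $\mathbf x>\mathbf 0$, and $\rho(\mathbf M(\mathbf x_*))=\rho(\mathcal A)$ [21, Lemmas 2.3 and 2.4]. So a matrix of order $n$ captures one of the $N$ eigenvalues. Does it also control the other $N-1$?

The largest eigenvalue can be approximated in polynomial time [9], but much less is known about $\phi$. Hu, Huang, Ling and Qi [14] estimated tensor determinants by Hadamard, Geršgorin and Minkowski type expressions in the entries, such as the product of the absolute row sums. The trace formula of Morozov and Shakirov [17] was put in combinatorial form in [20, 2], as a sum with exponentially many terms. The eigenvalues of modulus exactly $\rho$ and their eigenvectors were studied in [7, 6]. We know of no earlier comparison of $\phi$ with the determinant of (1.1), and of no polynomial time approximation scheme for $\Phi$.

We prove three results for weakly irreducible $\mathcal A\in\mathbb R_+^{[m,n]}$.

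The first is that, for $\mathbf x>\mathbf 0$,

$$\det\big(s\mathbf I-\mathbf M(\mathbf x)\big)\ \le\ \Phi(s)\ \le\ \exp\int_{\mathbb T^n}\log\big|\det\big(s\mathbf I-\mathbf M(\mathbf x\circ\mathbf z)\big)\big|\,d\mathbf z . \tag{1.2}$$

The left inequality holds for $s>\rho(\mathbf M(\mathbf x))$ and the right one for $s>\rho$. Call $\mathcal A$ of *matrix type* if $a_{i\alpha}=0$ unless all letters of $\alpha$ are equal. Both inequalities are equalities for such tensors, and both are strict otherwise. As a by-product, Theorem 2.5 of [21] turns out to hold only for tensors of matrix type.

The second result is that the proportion of eigenvalues with $0<|\lambda-\rho|\le\eta\rho$ is at most $128\kappa^{5/2}\sqrt\eta$. The condition number $\kappa$ is defined in (4.1) from the Perron vectors of $\mathbf M(\mathbf x_*)$ and the coefficients of the $P_i$.

The third is a randomized algorithm for $\Phi(s)$. Given $\mathbf x>\mathbf 0$ with $P_i(\mathbf x)\le(1-\delta)sx_i^k$ for all $i$, it reaches relative accuracy $\varepsilon$ in time polynomial in the input size, $1/\delta$ and $1/\varepsilon$. If the Perron pair is given, the second result makes the dependence on the gap polylogarithmic, at a cost polynomial in $\kappa$. For Laplacian tensors of connected hypergraphs, the Perron pair is known and $\kappa$ is polynomially bounded.

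Section 2 rewrites the trace formula, and Section 3 proves (1.2). Section 4 counts the eigenvalues near $\rho$. Section 5 gives the algorithm. Section 6 contains examples that show limits of these results, and Section 7 concludes.

Eigenvalues are counted with algebraic multiplicity, and eigenvectors up to scaling. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\circ$ for the entrywise product, and $d\mathbf z$ for the uniform probability measure on the unit torus $\mathbb T^n$. Scalar functions act on vectors entrywise.

## 2 Traces of the Tensor and of the Matrix

Put $T_d=K^{-1}\sum_\lambda\lambda^d$. Then, for real $\mathcal A$ and $s>\rho$,

$$\log\Phi(s)=n\log s-\sum_{d\ge1}\frac{T_d}{d\,s^d}. \tag{2.1}$$

A *stack* $\sigma$ of size $d\ge1$ assigns to each $i$ a list $\sigma_i$ of $d_i\ge0$ blocks, with $\sum_id_i=d$. We also read $\sigma_i$ as a word of $kd_i$ letters. The weight $a(\sigma)$ is the product of $a_{i\alpha}$ over all $i$ and all blocks $\alpha$ in $\sigma_i$. The multiset $E(\sigma)$ has one arc $i\to j$ for each occurrence of $j$ in $\sigma_i$. We call $\sigma$

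- *balanced* if each $j$ occurs $kd_j$ times as a letter;
- *end-balanced* if each $j$ occurs $d_j$ times as the last letter of a block;
- *$v$-rooted* if $d_v\ge1$ and, from every $i$ with $d_i\ge1$, iterating the map $j\mapsto(\text{last letter of }\sigma_j)$ leads to $v$.

**Theorem 2.1** ([17, 14], in the form [20, (4.9)]). *We have $T_d=\sum_E\bar a(E)W(E)$, where $E$ runs over the arc multisets of balanced stacks of size $d$. Here $\bar a(E)$ is the mean weight of the stacks with $E(\sigma)=E$, and $W(E)$ is the number of closed walks, with a marked starting position, whose arc multiset is $E$.*

Record a closed walk by listing, for each $i$, the indices visited immediately after $i$. The bijection behind the BEST theorem [1] says that a family of words is the record of a closed walk from $v$, necessarily unique, if and only if:

- each $j$ occurs in total as often as the length of the $j$-th word;
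- the $v$-th word is nonempty, and the last letters lead to $v$ from every index with a nonempty word.

The BEST theorem was applied to tensor traces in [2]. We need the following consequence, which has no combinatorial coefficients.

**Lemma 2.2.** *$T_d=\sum_{v}\sum_\sigma a(\sigma)$, where $\sigma$ runs over the balanced $v$-rooted stacks of size $d$.*

*Proof.* Let $\theta_v(E)$ be the proportion of $v$-rooted stacks among those with $E(\sigma)=E$. By the bijection and Theorem 2.1,

$$T_d=\sum_v\ \sum_{\sigma\text{ balanced}}a(\sigma)\,\theta_v(E(\sigma)).$$

Whether a stack with a given arc multiset is $v$-rooted depends only on the last letters of its words. So, if $d_v\ge1$, then $\theta_v(E(\sigma))$ is the probability that independent uniformly chosen letters, one from each nonempty $\sigma_i$, lead to $v$.

Now permute at random the blocks in each list and the letters in each block. This preserves $a(\sigma)$ and $E(\sigma)$. It also puts a uniformly chosen letter at the end of each word, independently for different words. Hence $\theta_v(E(\sigma))$ is the proportion of $v$-rooted stacks in the orbit of $\sigma$. Summing over orbits gives the claim. □

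**Lemma 2.3.** *The constant term $C_d$ of the Laurent polynomial $\operatorname{tr}\mathbf M(\mathbf z)^d$ is the part of the sum in Lemma 2.2 that comes from end-balanced stacks. If $\mathcal A\in\mathbb R_+^{[m,n]}$, then $C_d\le T_d$. If $\mathcal A$ is also weakly irreducible and not of matrix type, then $C_d<T_d$ for some $d$.*

*Proof.* By (1.1), a term of $(\mathbf M(\mathbf z)^d)_{vv}$ is a closed walk of length $d$ from $v$ in which each step $i\to j$ carries a block ending in $j$. List the blocks used at each index, and apply the bijection to their last letters. The terms then correspond to the end-balanced $v$-rooted stacks.

The factors $z_i/z_j$ cancel around the walk, so the term equals $a(\sigma)\prod\mathbf z^\alpha/z_i^k$. It is constant exactly when $\sigma$ is balanced. This proves the first two statements.

For the third, give each $i$ all blocks with $a_{i\alpha}>0$. The resulting multidigraph is strongly connected, so its simple random walk has a positive rational stationary distribution. Hence there are integers $q_i\ge2$ such that $q_i$ copies of the blocks at $i$ form a balanced stack. Reorder its blocks and letters so that it is $1$-rooted.

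Some block that is not last in its list has two different letters. Moving one or the other to the end of that block gives two balanced $1$-rooted stacks of positive weight. At most one of them is end-balanced. □

For $\mathbf x>\mathbf 0$, let $\mathcal A^{\mathbf x}$ have entries $a_{i\alpha}\mathbf x^\alpha/x_i^k$. Balanced stacks keep their weights, so $\mathcal A^{\mathbf x}$ has the same characteristic polynomial as $\mathcal A$. Its matrix (1.1) at $\mathbf z$ is $\mathrm{Diag}(\mathbf x)^{-1}\mathbf M(\mathbf x\circ\mathbf z)\mathrm{Diag}(\mathbf x)$. We use this to reduce statements about $\mathbf x$ to the all-ones vector $\mathbf 1$.

## 3 Matrix Bounds for the Characteristic Polynomial

In this section $\mathcal A\in\mathbb R_+^{[m,n]}$ is weakly irreducible, and $\mathbf M=\mathbf M(\mathbf 1)$. For $\boldsymbol\xi\in\mathbb C^n$ and $u_j=|\xi_j|^k$, semi-symmetry and the arithmetic-geometric mean inequality give

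$$|P_i(\boldsymbol\xi)|\le\sum_\alpha a_{i\alpha}\frac{u_{\alpha_1}+\dots+u_{\alpha_k}}{k}=(\mathbf M\mathbf u)_i . \tag{3.1}$$

Equality forces $\mathbf u$ to be constant on the letters of each block with $a_{i\alpha}>0$. The next lemma is the familiar tangent estimate for a concave homogeneous map.

**Lemma 3.1.** *$\rho(\mathbf M(\mathbf x))\ge\rho(\mathcal A)$ for every $\mathbf x>\mathbf 0$.*

*Proof.* Reduce to $\mathbf x=\mathbf 1$. Let $\mathbf u$ be the Perron vector of $\mathbf M$ and $\xi_j=u_j^{1/k}$. Then (3.1) gives $P_i(\boldsymbol\xi)\le\rho(\mathbf M)\xi_i^k$, and Theorem 1.1 applies. □

We use the Poisson formula [5, Chapters 3 and 4] in the following form. Let $F_1,\dots,F_n$ be forms of degree $k$, and suppose that the $F_i$ with $i\ne v$ have no common nonzero root with $z_v=0$. Then they have exactly $K$ common roots $\boldsymbol\xi$ with $\xi_v=1$, counted with multiplicity. The resultant equals $\prod_{\boldsymbol\xi}F_v(\boldsymbol\xi)$ times a nonzero factor that does not depend on $F_v$.

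**Theorem 3.2.** *If $\mathbf x>\mathbf 0$ and $s>\rho(\mathbf M(\mathbf x))$, then*

$$\frac{\phi'(s)}{\phi(s)}\le K\operatorname{tr}\big(s\mathbf I-\mathbf M(\mathbf x)\big)^{-1}. \tag{3.2}$$

*The inequality is strict unless $\mathcal A$ is of matrix type.*

*Proof.* Reduce to $\mathbf x=\mathbf 1$ and put $\mathbf G=(s\mathbf I-\mathbf M)^{-1}>\mathbf 0$. Fix $v$ and let $h_j=G_{jv}/G_{vv}$. Then

$$h_v=1,\qquad(\mathbf M\mathbf h)_v=s-1/G_{vv},\qquad(\mathbf M\mathbf h)_i=sh_i\quad(i\ne v).$$

Suppose that $\boldsymbol\xi\ne\mathbf 0$ satisfies $P_i(\boldsymbol\xi)=s\xi_i^k$ for all $i\ne v$. Put $u_j=|\xi_j|^k$ and $\mathbf y=u_v\mathbf h-\mathbf u$. Then $y_v=0$, and (3.1) gives $(\mathbf M\mathbf y)_i\le sy_i$ for $i\ne v$. Principal submatrices of a nonsingular M-matrix have nonnegative inverses, so $\mathbf y\ge\mathbf 0$.

In particular $\xi_v\ne0$, and the Poisson formula applies. With $\xi_v=1$ we obtain

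$$|P_v(\boldsymbol\xi)|\le(\mathbf M\mathbf u)_v\le(\mathbf M\mathbf h)_v=s-1/G_{vv}. \tag{3.3}$$

Let $R(s_1,\dots,s_n)$ be the resultant of the forms $s_iz_i^k-P_i(\mathbf z)$. At $s_1=\dots=s_n=s$,

$$\frac1R\frac{\partial R}{\partial s_v}=\sum_{\boldsymbol\xi}\frac1{s-P_v(\boldsymbol\xi)}\le K\,G_{vv},$$

since the sum is real and each term has modulus at most $G_{vv}$. Summing over $v$ proves (3.2).

Suppose that equality holds. Then (3.3) is an equality for every $v$ and every $\boldsymbol\xi$. Hence $\mathbf M\mathbf y\le s\mathbf y$ in all coordinates. Since $\mathbf y\ge\mathbf 0$, $y_v=0$ and $\mathbf M$ is irreducible, we get $\mathbf y=\mathbf 0$.

So $\mathbf u=\mathbf h$, and (3.1) is an equality in every row. If $j$ and $l$ are letters of one block with $a_{i\alpha}>0$, it follows that $G_{jv}=G_{lv}$ for all $v$. As $\mathbf G$ is nonsingular, $j=l$. □

**Theorem 3.3.** *Let $\mathbf x>\mathbf 0$. The left inequality in (1.2) holds for $s>\rho(\mathbf M(\mathbf x))$, and the right one holds for $s>\rho(\mathcal A)$. Both are equalities if $\mathcal A$ is of matrix type, and both are strict otherwise.*

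*Proof.* Suppose first that $\mathcal A$ is of matrix type. Then every $\mathbf M(\mathbf z)$ is similar to $\mathbf M$, and every balanced stack of positive weight is end-balanced. Hence $T_d=C_d=\operatorname{tr}\mathbf M^d$, and all three members of (1.2) equal $\det(s\mathbf I-\mathbf M)$.

Now suppose that it is not. By Theorem 3.2, the function $\log\Phi(s)-\log\det(s\mathbf I-\mathbf M(\mathbf x))$ is strictly decreasing for $s>\rho(\mathbf M(\mathbf x))$. It tends to $0$ as $s\to\infty$, so it is positive.

For the right inequality, fix $s>\rho(\mathcal A)$ and denote the integral in (1.2) by $J(\mathbf x)$. For $\mathbf x$ near $\mathbf x_*$ we have $\rho(\mathbf M(\mathbf x))<s$. Also $|\mathbf M(\mathbf x\circ\mathbf z)|\le\mathbf M(\mathbf x)$ entrywise on $\mathbb T^n$. We may therefore expand the logarithm and integrate term by term. By Lemma 2.3 and (2.1),

$$J(\mathbf x)=n\log s-\sum_{d\ge1}\frac{C_d}{d\,s^d}>\log\Phi(s).$$

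The function $J$ is the Ronkin function of a Laurent polynomial, so it is convex in $\log\mathbf x$ [18]. It is constant near $\mathbf x_*$, so that constant is its minimum. The inequality thus holds for all $\mathbf x>\mathbf 0$. □

**Corollary 3.4.** *For $\eta>0$, the number of eigenvalues of $\mathcal A$ with $|\lambda-\rho|\le\eta$ is at most $2K\eta\operatorname{tr}\big((\rho+\eta)\mathbf I-\mathbf M(\mathbf x_*)\big)^{-1}$.*

*Proof.* Put $s=\rho+\eta$. Since $\operatorname{Re}\lambda\le\rho$, the real part of $1/(s-\lambda)$ is always positive, and it is at least $1/(2\eta)$ when $|\lambda-\rho|\le\eta$. Apply (3.2) at $\mathbf x_*$. □

**Corollary 3.5.** *If $\mathcal A$ is not of matrix type, then $\sup_{\mathbf x>\mathbf 0}\rho(\mathbf M(\mathbf x))=\infty$.*

*Proof.* Otherwise each $\operatorname{tr}\mathbf M(\mathbf x)^d$ is bounded for $\mathbf x>\mathbf 0$. A Laurent polynomial with nonnegative coefficients that is bounded there is constant. By Newton's identities, $\det(s\mathbf I-\mathbf M(\mathbf z))$ is then independent of $\mathbf z$. The outer members of (1.2) coincide, which contradicts Theorem 3.3. □

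Theorem 2.5 of [21] asserts that $s\mathbf I-\mathbf M(\mathbf x)$ is a nonsingular M-matrix for all $s>\rho(\mathcal A)$ and $\mathbf x>\mathbf 0$. By Corollary 3.5, this is true exactly for tensors of matrix type. Example 6.4 of [21] leads to such tensors, but its hypergraph examples do not. We make no claim here about the convergence of the algorithms in [21].

## 4 Eigenvalues near the Largest Eigenvalue

Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible, and replace it by $\mathcal A^{\mathbf x_*}/\rho$. Then $\rho=1$, $P_i(\mathbf 1)=1$, and $\mathbf M=\mathbf M(\mathbf 1)$ is an irreducible stochastic matrix. Let $\boldsymbol\nu$ be its stationary distribution.

Let $\mathcal E$ be the set of pairs $e=(i,\alpha)$ such that $\mathbf z^\alpha$ is a monomial of $P_i$, with $\alpha$ now taken up to order. Let $p_e>0$ be the coefficient of that monomial. Define

$$\kappa=\frac{k}{\min_{e=(i,\alpha)}\nu_ip_e}. \tag{4.1}$$

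Then $\kappa\ge2n\ge4$ and $p_e\ge2/\kappa$. Also $\nu_iM_{ij}\ge1/\kappa$ whenever $M_{ij}>0$.

For $\boldsymbol\xi$ without zero entries, define $\mathbf w(\boldsymbol\xi)\in\mathbb C^{\mathcal E}$ by $w_e=\operatorname{Log}(\boldsymbol\xi^\alpha/\xi_i^k)$, using the principal branch. We will show that $\mathbf w$ is small for eigenvalues near $1$, label the eigenvectors with small $\mathbf w$ by elements of an abelian group, and count by packing in that group.

**Lemma 4.1.** *If $M_{ij}>0$, then $|h_j-h_i|\le\kappa\,\boldsymbol\nu^T|(\mathbf I-\mathbf M)\mathbf h|$ for all $\mathbf h\in\mathbb C^n$.*

*Proof.* Let $\mathbf g=(\mathbf I-\mathbf M)\mathbf h$. Let $X_t$ be the Markov chain with matrix $\mathbf M$, and let $H$ be the hitting time of $i$. Optional stopping gives $h_j-h_i=\mathbb E_j\sum_{t<H}g_{X_t}$. The expected sum of $|g_{X_t}|$ over one excursion from $i$ is $\boldsymbol\nu^T|\mathbf g|/\nu_i$. Conditioning on the first step shows that it is at least $M_{ij}\,\mathbb E_j\sum_{t<H}|g_{X_t}|$. □

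**Lemma 4.2.** *Let $\eta>0$ and $t=\kappa^{3/2}\sqrt\eta<1/(128\kappa)$. If $(\lambda,\boldsymbol\xi)$ is an eigenpair with $|\lambda-1|\le\eta$, then $\boldsymbol\xi$ has no zero entry and $\|\mathbf w(\boldsymbol\xi)\|\le4t/3$.*

*Proof.* Scale so that $\|\boldsymbol\xi\|=1$, and put $u_j=|\xi_j|^k$. By (3.1), $\mathbf M\mathbf u\ge|\lambda|\mathbf u$, so $(\mathbf I-\mathbf M)\mathbf u\le\eta\mathbf 1$. This vector has mean zero under $\boldsymbol\nu$, and hence $\boldsymbol\nu^T|(\mathbf I-\mathbf M)\mathbf u|\le2\eta$.

Apply Lemma 4.1 along a path that starts where $\mathbf u$ equals $1$. For all $i$ we get

$$u_i\ge1-2n\kappa\eta\ge1-\kappa^2\eta>0.99.$$

Under the weights $p_e$ of row $i$, the numbers $\boldsymbol\xi^\alpha$ have mean $\lambda\xi_i^k$ and modulus at most $1$. Their variance therefore satisfies

$$\sum_{e=(i,\alpha)}p_e|\boldsymbol\xi^\alpha-\lambda\xi_i^k|^2\le1-|\lambda|^2u_i^2\le2\eta+2\kappa^2\eta\le3\kappa^2\eta .$$

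Since $p_e\ge2/\kappa$, we get $|\boldsymbol\xi^\alpha-\lambda\xi_i^k|^2\le3t^2/2$. It follows that

$$|\boldsymbol\xi^\alpha/\xi_i^k-1|\le\eta+\sqrt{3/2}\;t/0.99\le5t/4 .$$

Finally use $|\operatorname{Log}(1+\zeta)|\le|\zeta|/(1-|\zeta|)$ and $t<1/512$. □

Define linear maps $\mathbf B:\mathbb C^n\to\mathbb C^{\mathcal E}$ and $\mathbf S:\mathbb C^{\mathcal E}\to\mathbb C^n$ by

$$(\mathbf B\mathbf h)_{(i,\alpha)}=\sum_{l=1}^k(h_{\alpha_l}-h_i),\qquad(\mathbf S\mathbf w)_i=\sum_{e=(i,\alpha)}p_ew_e .$$

Then $\mathbf S\mathbf B=k(\mathbf M-\mathbf I)$, and $\ker\mathbf B=\mathbb C\mathbf 1$. Put $\mathbf Q\mathbf w=\mathbf B\mathbf h$, where $\mathbf h$ solves

$$\mathbf S\mathbf B\mathbf h=\mathbf S\mathbf w-(\boldsymbol\nu^T\mathbf S\mathbf w)\mathbf 1 .$$

This $\mathbf Q$ is a projection onto the range of $\mathbf B$, with kernel $\{\mathbf w:\mathbf S\mathbf w\in\mathbb C\mathbf 1\}$. By Lemma 4.1, $\|\mathbf Q\|\le2\kappa$.

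On the group $\Gamma=\mathbb Z^{\mathcal E}/\mathbf B\mathbb Z^n$ define

$$|\mathbf c|=2\pi\|(\mathbf I-\mathbf Q)\mathbf c\|.$$

This function is well defined and subadditive, and $|l\mathbf c|=|l|\,|\mathbf c|$ for integers $l$.

Put $r=1/(8\kappa)$. Call an eigenvector $\boldsymbol\xi$ *flat* if it has no zero entry and $\|\mathbf w(\boldsymbol\xi)\|\le r$. Writing $\boldsymbol\xi=\exp\mathbf h$, we have $\mathbf w(\boldsymbol\xi)=\mathbf B\mathbf h+2\pi\mathrm i\,\mathbf c$ with $\mathbf c\in\mathbb Z^{\mathcal E}$. The class of $\mathbf c$ in $\Gamma$ depends neither on the choice of $\mathbf h$ nor on the scaling of $\boldsymbol\xi$.

For eigenvalues of modulus exactly $\rho$, a group structure on the eigenvectors is known, and so is their nondegeneracy in the case of hypergraphs; see [7, 6]. The next lemma provides counterparts for nearby eigenvalues.

**Lemma 4.3.** (i) *Distinct flat eigenvectors have distinct classes, and each satisfies $\frac12\|\mathbf w\|\le|\mathbf c|\le\frac32\|\mathbf w\|$. Every class with $|\mathbf c|\le r/2$ belongs to a flat eigenvector.*

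(ii) *There are at most $N$ flat eigenvectors. If all eigenvectors for $\lambda$ are flat, then the multiplicity of $\lambda$ is at most their number.*

*Proof.* (i) The eigenvalue equation for $\exp\mathbf h$ reads $\mathbf S\exp(\mathbf B\mathbf h)=\lambda\mathbf 1$. So $\mathbf w$ comes from an eigenvector of class $\mathbf c$ exactly when

$$\mathbf Q\exp\mathbf w=\mathbf 0\quad\text{and}\quad(\mathbf I-\mathbf Q)(\mathbf w-2\pi\mathrm i\,\mathbf c)=\mathbf 0 .$$

The eigenvector is then determined by $\mathbf B\mathbf h=\mathbf w-2\pi\mathrm i\,\mathbf c$. Let $\psi(\mathbf w)=\exp\mathbf w-\mathbf 1-\mathbf w$. Since $\mathbf Q\mathbf 1=\mathbf 0$, the two conditions together are equivalent to

$$\mathbf w=2\pi\mathrm i\,(\mathbf I-\mathbf Q)\mathbf c-\mathbf Q\psi(\mathbf w). \tag{4.2}$$

On the ball $\|\mathbf w\|\le r$ we have $\|\exp\mathbf w-\mathbf 1\|\le2r$. Hence $\mathbf Q\psi$ has Lipschitz constant at most $4\kappa r=1/2$ there, and it vanishes at $\mathbf 0$. So (4.2) has at most one solution in the ball, and a solution obeys the stated inequalities. If $|\mathbf c|\le r/2$, the right side of (4.2) maps the ball into itself, and a solution exists.

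(ii) We first show that a flat eigenpair is a nondegenerate solution of $\mathbf S\exp(\mathbf B\mathbf h)=\lambda\mathbf 1$, $h_n=0$. A kernel vector $(\dot{\mathbf h},\dot\lambda)$ of the Jacobian satisfies $\mathbf Q(\exp\mathbf w\circ\mathbf B\dot{\mathbf h})=\mathbf 0$. Therefore

$$\|\mathbf B\dot{\mathbf h}\|=\big\|\mathbf Q\big((\exp\mathbf w-\mathbf 1)\circ\mathbf B\dot{\mathbf h}\big)\big\|\le\tfrac12\|\mathbf B\dot{\mathbf h}\|,$$

which gives $\dot{\mathbf h}=\mathbf 0$ and $\dot\lambda=0$. By the implicit function theorem, a small neighbourhood of a flat eigenpair contains exactly one eigenpair of each sufficiently close complex tensor.

A generic semi-symmetric complex tensor has $N$ distinct eigenvalues, each with one eigenvector ([11, Section 5]; see also [8, Section 3.3]). Let such tensors tend to $\mathcal A$. The first assertion follows at once.

For the second, the number of their eigenvalues that tend to $\lambda$ is the multiplicity of $\lambda$. By compactness of projective space, the corresponding eigenpairs accumulate only at eigenpairs of $\mathcal A$ for $\lambda$. Each of these attracts just one. □

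**Theorem 4.4.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be weakly irreducible. For every $\eta>0$, at most $128\,\kappa^{5/2}\sqrt\eta\;N$ eigenvalues satisfy $0<|\lambda-\rho|\le\eta\rho$.*

*Proof.* Normalize as above and put $t=\kappa^{3/2}\sqrt\eta$. We may assume that $128\kappa t<1$ and that at least one such eigenvalue exists. Let $U=\{\mathbf c\in\Gamma:|\mathbf c|\le2t\}$.

By Lemmas 4.2 and 4.3, all eigenvectors with $|\lambda-1|\le\eta$ are flat and have distinct classes in $U$. So the number to be bounded is at most $\#U$.

An eigenvector with $\lambda\ne1$ has $\mathbf w\ne\mathbf 0$, so $U$ contains a class with $|\mathbf c|>0$. Some multiple $\mathbf c_1$ of it satisfies $4t<|\mathbf c_1|\le6t$. The translates $U+l\mathbf c_1$, $l=0,1,2,\dots$, are then pairwise disjoint. They lie in $\{\mathbf c:|\mathbf c|\le r/2\}$ as long as

$$3l+1\le X:=\frac r{4t}=\frac1{32\kappa t}.$$

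Since $X>4$, at least $X/4$ values of $l$ qualify. By Lemma 4.3, the set $\{\mathbf c:|\mathbf c|\le r/2\}$ has at most $N$ elements. Hence $\#U\le4N/X=128\kappa tN$. □

## 5 Approximating the Characteristic Polynomial by a Random Walk

The input is the list of monomials of $P_1,\dots,P_n$ with their coefficients. Real arithmetic operations, logarithms and uniform random samples have unit cost.

Return probabilities of random walks have been used to estimate determinants and spectral moments of matrices [15, 3], and a walk estimator for certain permanents appears in [16]. Lemma 2.2 shows how to treat tensors: the walk must draw its exits from each index $k$ at a time.

Suppose that $\mathbf x>\mathbf 0$, $s>0$ and $0<\delta<1$ satisfy

$$P_i(\mathbf x)\le(1-\delta)\,s\,x_i^k\qquad(i\in[n]). \tag{5.1}$$

Then $\mathcal C=\mathcal A^{\mathbf x}/s$ has row sums at most $1-\delta$, and in particular $s>\rho$.

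---

**Algorithm 1** One walk from the index $v$.

1. **Initialization:** Give each index an empty queue. Set $i=v$, $d=0$ and $Y_v=0$.
2. **repeat**
3. &emsp;If the queue of $i$ is empty, make a draw. With probability $c_{i\alpha}$, put the letters of $\alpha$ into this queue and increase $d$ by $1$. With the remaining probability, go to step 7.
4. &emsp;Remove the first letter $j$ from the queue of $i$, and set $i=j$.
5. &emsp;If $i=v$ and all queues are empty, add $1/d$ to $Y_v$.
6. **end repeat**
7. **Output:** $Y_v$.

---

**Theorem 5.1.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$, and let $\mathbf x$, $s$, $\delta$ satisfying (5.1) be given. Then*

$$\log\Phi(s)=n\log s-\sum_v\mathbb E\,Y_v .$$

*For $0<\varepsilon<1$, one can compute $\log\Phi(s)$ within $\varepsilon$, with probability at least $7/8$, using linear time preprocessing and an expected number*

$$O\big(mn^2\,\delta^{-1}\varepsilon^{-2}(1+\log\delta^{-1})^2\big)$$

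*of further operations.*

*Proof.* For each $d$, the increment $1/d$ occurs at most once, namely after $kd$ moves. It occurs exactly when the blocks drawn so far form the record of a closed walk from $v$. These records are the balanced $v$-rooted stacks of size $d$. Each such stack $\sigma$ arises with probability $a(\sigma)/s^d$. Lemma 2.2 and (2.1) now give the identity.

Let $L\ge1$ be the number of draws, including the last one. Then $\mathbb EL\le1/\delta$ and $0\le Y_v\le1+\log L$. The function $(1+\log L)^2$ is concave and increasing for $L\ge1$, so $\mathbb EY_v^2\le(1+\log\delta^{-1})^2$.

Average $\lceil8n\varepsilon^{-2}(1+\log\delta^{-1})^2\rceil$ independent walks from each $v$. Chebyshev's inequality gives the stated accuracy.

A draw selects a monomial from an alias table and shuffles its letters, which costs $O(k)$. All queues are empty exactly when the number of moves is $kd$. So one walk costs $O(kL)$. □

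The walks become long as $s$ approaches $\rho$, and Theorem 4.4 lets us extrapolate instead. For weakly irreducible $\mathcal A\in\mathbb R_+^{[m,n]}$, define the positive number

$$\Pi=\Big(\prod_{\lambda\ne\rho}(\rho-\lambda)\Big)^{1/K}.$$

**Theorem 5.2.** *Let a weakly irreducible $\mathcal A\in\mathbb R_+^{[m,n]}$ be given together with its Perron pair, and let $0<\varepsilon<1$. Each of the following can be computed within $\varepsilon$, with probability at least $3/4$:*

(i) *$\log\Pi$, in expected time polynomial in the input size, $\kappa$ and $1/\varepsilon$;*

(ii) *$\log\Phi((1+\tau)\rho)$ for $0<\tau\le1$, in expected time polynomial in these quantities and $\log(2/\tau)$.*

*Proof.* Normalize as in Section 4, which shifts both logarithms by $\log\rho$ times a coefficient. For (ii) this coefficient is $n$. For (i) it is $n-\omega$, where $\omega K$ is the multiplicity of $\rho$; we return to it at the end. The number $\kappa$ is found by solving a linear system for $\boldsymbol\nu$.

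Put $f(\tau)=\log\Phi(1+\tau)$. Then

$$f(\tau)=\log\Pi+\omega\log\tau+D(\tau),\qquad D(\tau)=\frac1K\sum_{\lambda\ne1}\log\Big|1+\frac\tau{1-\lambda}\Big|. \tag{5.2}$$

Since $\operatorname{Re}(1-\lambda)\ge0$, each summand is nonnegative. It is also at most

$$\log\Big(1+\frac\tau{|1-\lambda|}\Big)=\int_{|1-\lambda|}^\infty\frac{\tau\,d\eta}{\eta(\eta+\tau)} .$$

Theorem 4.4 therefore gives

$$0\le D(\tau)\le128\,n\kappa^{5/2}\int_0^\infty\frac{\tau\,d\eta}{\sqrt\eta\,(\eta+\tau)}=b\sqrt\tau,\qquad b=128\pi n\kappa^{5/2}.$$

For $0<\varepsilon'<1$, put $\tau_0=(\varepsilon'/4b)^2$. Compute $f(\tau_0)$ and $f(\tau_0^2)$ within $\varepsilon'/6$ by Theorem 5.1 with $\mathbf x=\mathbf 1$. Both estimates succeed with probability at least $3/4$, and the cost is polynomial in the input size, $\kappa$ and $1/\varepsilon'$. The unknown $\omega$ cancels in

$$2f(\tau_0)-f(\tau_0^2)=\log\Pi+2D(\tau_0)-D(\tau_0^2),$$

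so we obtain the normalized $\log\Pi$ within $\varepsilon'$.

For (ii), take $\varepsilon'=\varepsilon/(2\log_2(2/\tau))$. If $\tau\ge\tau_0$, use Theorem 5.1 directly. Otherwise $\tau=\tau_0^\theta$ with $1<\theta\le\log_2(1/\tau)$, and (5.2) gives

$$f(\tau)=(1-\theta)\log\Pi+\theta f(\tau_0)+D(\tau)-\theta D(\tau_0).$$

Substitute the estimates and drop the last two terms. The error is at most $2\theta\varepsilon'\le\varepsilon$.

For (i), the same two estimates give $\omega$ within $\varepsilon'$, through the quotient $(f(\tau_0^2)-f(\tau_0))/\log\tau_0$. Taking $\varepsilon'=\varepsilon/(1+|\log\rho|)$ then gives $\log\Pi$ for the original tensor within $\varepsilon$. Here the input size includes the bit lengths of the coefficients, which bound $|\log\rho|$ by Theorem 1.1. □

The Laplacian tensor of an $m$-uniform hypergraph is $\mathcal L=\mathcal D-\mathcal A_{\mathcal G}$, where $\mathcal A_{\mathcal G}$ is the adjacency tensor [4] and $\mathcal D$ is the diagonal tensor of degrees. For a connected graph, the product of the nonzero Laplacian eigenvalues is $n$ times the number of spanning trees. The next result concerns the corresponding product for hypergraphs.

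**Corollary 5.3.** *For connected $m$-uniform hypergraphs, the $K$-th root of the product of the nonzero eigenvalues of $\mathcal L$ has a fully polynomial randomized approximation scheme. The order $m$ may be part of the input.*

*Proof.* Let $\Delta$ be the maximum degree and $\mathcal I$ the unit tensor. The tensor $\Delta\mathcal I-\mathcal L$ is nonnegative, symmetric and weakly irreducible, with Perron pair $(\Delta,\mathbf 1)$. For it, $\Pi$ is the number sought, $\boldsymbol\nu$ is uniform, and $p_e\ge1/\Delta$. So $\kappa\le kn\Delta$, and Theorem 5.2(i) applies. □

## 6 Examples

All examples have order $m=3$.

**Example 6.1.** For a single edge on three vertices, $K=4$ and $\phi(s)=s^3(s^3-1)^3$ [4]. Direct expansion gives

$$\det(s\mathbf I-\mathbf M(\mathbf x))=s^3-\frac s4\cdot\frac{x_1^3+x_2^3+x_3^3}{x_1x_2x_3}-\frac14 .$$

At $s=2$ and $\mathbf x=\mathbf 1$, (1.2) reads $6.25<7.23\ldots<7.74\ldots$. The row sums alone give only $1\le\Phi(2)\le27$. The formula also shows directly that $\rho(\mathbf M(\mathbf x))$ is unbounded.

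**Example 6.2** (no true gap). Theorem 4.4 cannot be replaced by an eigenvalue-free punctured disc of radius inverse polynomial in $\kappa$.

Let $P_i=z_{i+1}z_{i+2}$, where $z_{n+1}$ and $z_{n+2}$ both stand for $z_1$. Then $\rho=1$. A balanced stack of positive weight has $2d_2=d_1$ and $2d_i=d_{i-1}+d_{i-2}$ for $3\le i\le n$. Hence

$$\frac{d_i}{d_1}=\frac{2^i+(-1)^{i-1}}{3\cdot2^{i-1}}\in\Big[\frac12,1\Big].$$

The stationary distribution has the same ratios, so $\kappa\le4n$.

The numerators above are odd, so the sizes of these stacks are all multiples of one integer $d_0\ge2^{n-1}$. Thus $T_d=0$ unless $d_0$ divides $d$, and the spectrum is invariant under rotation by $2\pi/d_0$. In particular $\exp(2\pi\mathrm i/d_0)$ is an eigenvalue exponentially close to $\rho$.

**Example 6.3** (hardness below $\rho$). For fixed $0<\eta<1$, it is NP-hard to decide whether $\phi(s)=0$ for a positive tensor and a number $s\in[(1-\eta)\rho,\rho)$. So no finite approximation factor for $|\phi(s)|^{1/K}$ is attainable there in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is a variant of the known hardness of resultants [13].

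Given positive integers $c_1,\dots,c_{n-1}$, take an integer $q\ge2/\eta$ and put $c_n=q\sum_{i<n}c_i$. Let $P_i=(\sum_jc_jz_j)^2$ for every $i$. The nonzero eigenvalues are the numbers $(\sum_j\pm c_j)^2$. The number $s=c_n^2=\rho/(1+1/q)^2$ is among them exactly when $c_1,\dots,c_{n-1}$ can be split into two parts with equal sums.

**Example 6.4** (hardness of high precision). Computing $\log\Phi(s)$ to polynomially many bits is #P-hard, even for weakly irreducible nonnegative tensors satisfying (5.1) with $\mathbf x=\mathbf 1$ and $\delta=1/2$. So the dependence on $1/\varepsilon$ in Theorem 5.1 is unlikely to be improvable to a polylogarithmic one. The parity device below is that of Glynn's formula [12].

Let $\mathbf U=(u_{ij})$ be a $0$-$1$ matrix of order $q=2^\ell\ge2$ without zero rows. Computing its permanent is #P-hard [22]. As indices take the nodes of a complete binary tree with root $v$ and leaves $f_1,\dots,f_q$, together with further indices $g_1,\dots,g_q$. For an inner node $a$ with children $a',a''$, put $P_a=z_{a'}z_{a''}$. Also put

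$$P_{f_i}=z_{g_i}\sum_ju_{ij}z_{g_j},\qquad P_{g_j}=z_v^2 .$$

In a balanced stack of positive weight, each child has half as many blocks as its parent. The size is therefore a multiple of $d_0=(\ell+2)q$.

At size $d_0$, each leaf $f_i$ has one block and selects one column $j(i)$. The letter $g_j$ then occurs $1+\#\{i:j(i)=j\}$ times. This number must be even for every $j$, so $j(\cdot)$ is a permutation. These stacks thus have total weight $\operatorname{per}\mathbf U$.

They are all $v$-rooted, because every cycle passes through $v$. By rotation, a fraction $d_v/d_0=q/d_0$ of the closed walks in Theorem 2.1 start at $v$. Hence $T_{d_0}/d_0=(\operatorname{per}\mathbf U)/q$.

The row sums are at most $q$, so $0\le T_d\le nq^d$. For $s=8nq^{d_0+2}$, (2.1) gives

$$0\le qs^{d_0}\big(n\log s-\log\Phi(s)\big)-\operatorname{per}\mathbf U\le\tfrac14 .$$

Polynomially many bits of $\log\Phi(s)$ therefore determine the permanent.

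## 7 Conclusions

For a nonnegative weakly irreducible tensor, the matrix $\mathbf M(\mathbf x)$ bounds the characteristic polynomial from both sides above the largest eigenvalue, with equality exactly for tensors of matrix type. It also limits how many eigenvalues can lie near $\rho$. Combined with a random walk, this gives approximation schemes for $\Phi(s)$ and $\Pi$ under the hypotheses of Theorems 5.1 and 5.2.

The algorithms approximate the $K$-th root of $\phi$, not $\phi$ itself. Their exponents have not been optimized, and they have not been tested numerically. Theorem 5.2 requires the Perron pair, and $\kappa$ can be exponentially large for general tensors. We do not know whether its polynomial dependence on $\kappa$ can be replaced by a polynomial dependence on $\log\kappa$.
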